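\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\poe}{\varepsilon_{\mathrm{P}}}

\begin{document}

\title{Learning Graphs from Gaussian Measurements:\\ An Elementary Proof of the Sample Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
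\maketitle

\begin{abstract}
Li, Werner and Low bounded the number of noiseless Gaussian measurements needed to learn a weighted graph on $n$ nodes, at most $K$ of which have degree above $\mu$. We give a short, self-contained proof that their three-stage scheme has worst-case sample complexity $\Theta(\mu\log(en/\mu)+K)$. The upper bound rests on a union bound over integer vectors, and the lower bound on a dimension count and one orthogonal projection. The proof has explicit constants, weakens the hypotheses, and removes the factor $n^{3/\mu}$ that separated the original bounds. We also show that the original converse is false if it is read as a claim about every estimator. The sample complexity of the best estimator is $\Theta(\mu+K)$.
\end{abstract}

\section{Introduction}

\subsection{Background}
\label{sec:background}

The admittance matrix of an electric grid is symmetric, and its off-diagonal support is the graph of the grid. Simultaneous readings of voltages and currents give linear equations in its entries. With this application in mind, Li, Werner and Low~\cite{LWL} studied the recovery of a symmetric $n\times n$ matrix $\bY(G)$, supported on an unknown graph $G$, from $m\times n$ matrices $\bA$ and $\bB$ with
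\begin{equation}
\label{eq:linear}
\bA=\bB\bY(G).
\end{equation}
With high probability, all but $K$ nodes of $G$ have degree at most $\mu$. The other nodes are unrestricted, so $\bY(G)$ may have dense columns.

Their main result~\cite[Theorem 4.1]{LWL} takes $\bB$ to have IID standard Gaussian entries and assumes
\begin{equation}
\label{eq:hyp}
\mu<n^{-3/\mu}(n-K),\qquad K=o(n).
\end{equation}
In terminology recalled below, it makes two claims.
\begin{itemize}
\item \textit{Achievability.} On every $(\mu,K)$-sparse sequence of graph distributions, their three-stage scheme has vanishing probability of error with
\begin{equation}
\label{eq:upper}
m=O\big(\mu\log(n/\mu)+K\big).
\end{equation}
\item \textit{Converse.} On some $(\mu,K)$-sparse sequence, keeping the probability of error below $1/2$ requires
\begin{equation}
\label{eq:lower}
m=\Omega\big(\mu\log(n/\mu)+K/n^{3/\mu}\big).
\end{equation}
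\end{itemize}
We prove both claims from first principles. Two points of interpretation must be settled first. In each case, Section~\ref{sec:consequences} gives a counterexample to the broader reading.

\begin{remark}
\label{rem:log}
The proof of \eqref{eq:upper} in~\cite{LWL} uses $n/\mu>2$, and \eqref{eq:upper} can fail when $\mu/n\to1$. We use $\log(en/\mu)$, which has the same order as $\log(n/\mu)$ when $\mu/n$ is bounded away from $1$ and is correct for all $\mu$.
\end{remark}

\begin{remark}
\label{rem:estimator}
The statement of the converse does not name an estimator, although its proof in~\cite{LWL} is intended for all of them. In that generality it is false. We prove it for the three-stage scheme for all parameters, and for all estimators in exactly the range of parameters where that version is true.
\end{remark}

\subsection{Related Work}

\subsubsection{Graph Learning}
The achievability proof in~\cite{LWL} combines a short linear-algebra argument with a theorem of Rudelson and Vershynin~\cite{RV}, which depends on Gordon's escape theorem and a Gaussian width estimate. We keep the linear algebra (Lemma~\ref{lem:check}) and replace the rest. The converse in~\cite{LWL} goes through Fano's inequality, differential entropy, the asymptotic enumeration of regular graphs and the Lov\'asz local lemma. We use none of these. We know of no other proof of the theorem.

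For a \emph{known} sparsity pattern, Musco and Ramesh~\cite{MR} determine up to a factor of two how many matrix-vector products are needed for recovery. Our Lemma~\ref{lem:dim} is the comparison of equations with unknowns that also gives their Lemma~7.

\subsubsection{Compressed Sensing}
Recovery of $s$-sparse vectors by $\ell_1$-minimization from $O(s\log(en/s))$ Gaussian measurements is classical. The underlying estimate goes back to Kashin and to Garnaev and Gluskin (see~\cite{FR}). The usual elementary proof obtains a restricted isometry from nets on spheres~\cite{BDDW}, and then splits a kernel vector into sorted blocks. The dual certificate of Cand\`es and Recht~\cite{CR} is shorter, but it gives $s\log n$, which is too weak for \eqref{eq:upper}.

Our Lemma~\ref{lem:success} is closest to the work of Lecu\'e and Mendelson~\cite[Lemmas 2.1 and 2.7]{LM}. Following Oliveira~\cite{Ol}, they use Maurey's empirical method to pass from sparse vectors to kernel vectors, and we borrow that computation. Their input is a lower bound on $\|\bB v\|_2$ for \emph{all} sparse $v$, obtained from the small-ball method and VC theory. Our shortcut is that Maurey's sample is an \emph{integer} vector from a small finite set. A union bound therefore suffices, with no net or empirical process.

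The failure of $\ell_1$-minimization on a fixed vector is known in sharp form, through polytope angles~\cite{DT} and conic integral geometry~\cite{ALMT}. The short packing bound of~\cite{FPRU} does not serve here, because its bad vector depends on $\bB$. Our Lemma~\ref{lem:failure} is a direct proof of a one-vector form of the $\ell_1$-quotient property~\cite{Wo}. Certifying failure by a cheaper combination of the remaining columns also appears in~\cite[Theorem C]{LM}, and projection onto a kernel is used to find descent directions in~\cite{CZJDL}.

\subsection{Our Contributions}
\begin{enumerate}
\item \textit{An Elementary Proof:} Beyond linear algebra, we use only Markov's and Chebyshev's inequalities, Fubini's theorem and basic properties of the Gaussian distribution. No result from~\cite{LWL} or from the compressed sensing literature is assumed.
\item \textit{Matching Bounds:} Theorem~\ref{thm:main} determines the sample complexity of the three-stage scheme up to a constant factor. In particular, the term $K/n^{3/\mu}$ in \eqref{eq:lower} improves to $K$.
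\item \textit{Arbitrary Estimators:} The same lemmas show that the optimal sample complexity is $\Theta(\mu+K)$, so the logarithm is a cost of $\ell_1$-minimization.
\end{enumerate}
We do not treat the results of~\cite{LWL} on noisy measurements.

\subsection{Outline of the Paper}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:tradeoffs} gives a necessary and a sufficient condition, neither of which uses Gaussianity. Section~\ref{sec:gaussian} contains two lemmas on Gaussian matrices and the main theorem. These five statements are proved in the appendices.

\section{Model and Definitions}
\label{sec:model}

\subsection{Notation}
All matrices are real, as in~\cite[Section 4]{LWL}. The node set is $\cV=\{1,\dots,n\}$, and $\overline{\cS}=\cV\setminus\cS$. We write $B_j$ for column $j$ of $\bB$, and $\bB_{\cS}$ for the submatrix of columns indexed by $\cS$. The restriction of a vector $x$ to $\cS$ is $x^{\cS}$, and $e_1,e_2,\dots$ are the standard basis vectors. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries. We call $y$ an \emph{$\ell_1$-minimizer} if $\|y\|_1\le\|z\|_1$ whenever $\bB z=\bB y$, and a \emph{unique} one if the inequality is strict for $z\neq y$.

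\subsection{Graphical Model}
A \emph{graph matrix} of a simple undirected graph $G$ on $\cV$ is a symmetric matrix $\bY$ whose nonzero off-diagonal entries correspond exactly to the edges of $G$. The diagonal is free, so the column of a node of degree $d$ is $(d+1)$-sparse. Our lower bounds use only matrices with zero diagonal.

Let $\mathsf{C}(n,\mu,K)$ be the class of graphs on $\cV$ in which at most $K$ nodes have degree above $\mu$. We take $\mu$ and $K$ to be integers, since rounding them down leaves the class unchanged.

\begin{definition}[Sparse distributions~\cite{LWL}]
A distribution $\mathcal{G}_n$ on graphs is \emph{$(\mu,K,\rho)$-sparse} if it gives $\mathsf{C}(n,\mu,K)$ probability at least $1-\rho$. A sequence $\{\mathcal{G}_n\}$ is \emph{$(\mu,K)$-sparse} if $\mathcal{G}_n$ is $(\mu(n),K(n),\rho_n)$-sparse for some $\rho_n\to0$.
\end{definition}

\subsection{Probability of Error as the Recovery Metric}
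Throughout, $1\le m\le n$. An \emph{estimator} is a measurable, possibly randomized, map from the pair $(\bA,\bB)$ in \eqref{eq:linear} to a matrix $\bX$. Its probability of error is
\[
\poe:=\sup_{\bY}\ \Prob\big(\bX\neq\bY(G)\big).
\]
The supremum is over the choice of a graph matrix for each graph. This choice does not depend on $\bB$.

\section{Fundamental Trade-offs}
\label{sec:tradeoffs}

\subsection{Necessary Conditions}
Even when the graph is known, its weights cannot be found from fewer equations than unknowns. Appendix~\ref{app:dim} proves this in the following form.

\begin{lemma}[Dimension count]
\label{lem:dim}
Let $\mathcal{G}_n$ be concentrated on a graph that has an $r$-regular component with $r>2m$. Then $\poe=1$ for every estimator.
\end{lemma}

\subsection{Sufficient Conditions}
\textit{1) Three-stage Recovery Scheme:} Without noise, the scheme of~\cite{LWL} runs as follows.
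\begin{itemize}
\item \textit{Step (a).} For each $j\in\cV$, let $X_j$ be a solution of $\bB X_j=A_j$ with least $\ell_1$-norm.
\item \textit{Step (b).} Find a set $\cS$ of $n-K$ nodes such that $X_{i,j}=X_{j,i}$ for all $i,j\in\cS$. Fail if there is none.
\item \textit{Step (c).} Keep the columns indexed by $\cS$. For each $j\in\overline{\cS}$, set $X_{i,j}:=X_{j,i}$ for $i\in\cS$, and obtain the other $K$ entries from the system
\begin{equation}
\label{eq:stepc}
\bB_{\overline{\cS}}X_j^{\overline{\cS}}=A_j-\bB_{\cS}X_j^{\cS},
\end{equation}
or from any $K$ of its equations.
\end{itemize}
Our results hold however ties are broken in steps (a) and (b).

\medskip
\noindent\textit{2) Analysis of the Scheme:} Call $\bB$ \emph{generic} if all its square submatrices are invertible. The kernel of a generic matrix contains no nonzero $m$-sparse vector. The next lemma is the deterministic part of~\cite[Corollary 3.1]{LWL}. We include its proof in Appendix~\ref{app:check}.

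\begin{lemma}[Consistency]
\label{lem:check}
Let $\bB$ be generic and $m\ge2K$. Suppose that $\bB\bX=\bB\bY$ with $\bY$ symmetric, and that $\bX$ and $\bY$ differ in at most $K$ columns. Then steps (b) and (c), applied to $\bX$, return $\bY$.
\end{lemma}

\section{Gaussian IID Measurements}
\label{sec:gaussian}

From now on, the entries of $\bB$ are IID $\mathcal{N}(0,1)$. Each minor is a nonzero polynomial in these entries, so $\bB$ is generic almost surely. Two lemmas describe step (a). They are proved in Appendices~\ref{app:success} and~\ref{app:failure}.

\begin{lemma}[Success of $\ell_1$-minimization]
\label{lem:success}
Let $1\le s\le n$ be an integer and $m\ge404\,s\ln(en/s)$. With probability at least $1-1/n$, every $s$-sparse vector is a unique $\ell_1$-minimizer.
\end{lemma}

\begin{lemma}[Failure of $\ell_1$-minimization]
\label{lem:failure}
Fix $y\in\{0,1\}^n$ with exactly $s\ge1$ ones. If $m\le\frac{s}{108}\ln(n/s)$, then $y$ is an $\ell_1$-minimizer with probability at most $1/3$.
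\end{lemma}

\subsection{Sample Complexity for Sparse Distributions}

\begin{theorem}[Noiseless sample complexity]
\label{thm:main}
Let $2\le\mu<n-K$ and $0\le K\le n/4$, and put
\[
M:=\mu\ln(en/\mu)+K.
\]
\begin{enumerate}
\item[(i)] If $m\ge\min\{n,606M\}$, the three-stage scheme has $\poe\le\rho+1/n$ on every $(\mu,K,\rho)$-sparse distribution.
\item[(ii)] There is a $(\mu,K,0)$-sparse distribution on which the three-stage scheme has $\poe<1/2$ only if $m\ge M/168$. On the same distribution, an arbitrary estimator has $\poe<1$ only if $m\ge(\mu+K)/6$.
\item[(iii)] If $m\ge\min\{n,2\max\{\mu+1,K\}\}$, there is an estimator with $\poe\le\rho$ on every $(\mu,K,\rho)$-sparse distribution.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives the theorem from the four lemmas. We have not optimized the constants.

\subsection{Applications of Theorem~\ref{thm:main}}
\label{sec:consequences}

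\textit{1) The Theorem of Li, Werner and Low:}

\begin{corollary}
\label{cor:lwl}
Assume \eqref{eq:hyp}. On every $(\mu,K)$-sparse sequence, the three-stage scheme attains $\poe\to0$ with $m=O(\mu\log(en/\mu)+K)$. On some $(\mu,K)$-sparse sequence, it attains $\poe<1/2$ for all $n$ only if $m=\Omega(\mu\log(en/\mu)+K)$, and hence only if \eqref{eq:lower} holds.
\end{corollary}

\begin{proof}
Condition \eqref{eq:hyp} gives $\mu<n-K$, and $K\le n/4$ for large $n$. It also forces $\mu>3$, since otherwise $\mu n^{3/\mu}\ge n$. So parts (i) and (ii) apply for all large $n$.
\end{proof}

\noindent\textit{2) The Range of the Upper Bound:} To justify Remark~\ref{rem:log}, take $K=0$ and $\mu=n-\lceil\sqrt n\,\rceil$. Then $\mu\ln(n/\mu)\sim\sqrt n$, which eventually exceeds $3\ln n$, so \eqref{eq:hyp} holds for large $n$. A literal reading of \eqref{eq:upper} promises recovery with $m=O(\sqrt n)$. By part (ii), every estimator needs $m=\Omega(n)$.

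\medskip
\noindent\textit{3) Arbitrary Estimators:} By parts (ii) and (iii), the best estimator has worst-case sample complexity $\Theta(\mu+K)$. Thus \eqref{eq:lower} holds for all estimators if and only if $\mu\log(n/\mu)=O(\mu+K)$, in which case part (ii) proves it. This justifies Remark~\ref{rem:estimator}. For example, $\mu=4$ and $K=1$ satisfy \eqref{eq:hyp} for large $n$. Ten measurements then suffice, whereas \eqref{eq:lower} would require $\Omega(\log n)$.

\begin{remark}
The step of~\cite{LWL} that fails is the noiseless case of its Lemma~3. That bound drops the differential entropy of the noise, which tends to $-\infty$ as the noise vanishes.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{LWL} T.~Li, L.~Werner and S.~H. Low, ``Learning graphs from linear measurements: Fundamental trade-offs and applications,'' arXiv:1909.05487, 2019.
\bibitem{RV} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
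\bibitem{MR} C.~Musco and I.~Ramesh, ``Nearly instance optimal sparse matrix approximation from matrix-vector products,'' arXiv:2606.12179, 2026.
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.
\bibitem{CR} E.~Cand\`es and B.~Recht, ``Simple bounds for recovering low-complexity models,'' arXiv:1106.1474, 2011.
\bibitem{LM} G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment assumptions,'' arXiv:1401.2188, 2014.
\bibitem{Ol} R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.
\bibitem{DT} D.~L. Donoho and J.~Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.
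\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.
\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' arXiv:1002.0672, 2010.
\bibitem{Wo} P.~Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' \emph{Found. Comput. Math.}, vol.~10, 2010.
\bibitem{CZJDL} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong and W.~Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{DE} D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, 2003.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:dim}}
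\label{app:dim}
\begin{proof}
Let the component have $q$ nodes. Put weights $w\in\R^{qr/2}$ on its edges, weight one on all other edges, and zeros on the diagonal. For almost every $w$, this is a graph matrix.

Fix $\bB$ and any randomness of the estimator. Then $\bA$ is an affine function of $w$, and only $q$ of its columns depend on $w$. Since $mq<qr/2$, this function is constant along some direction $u\ne0$. The estimator is correct for at most one $w$ on each line parallel to $u$, hence only on a set of measure zero. By Fubini's theorem, its probability of success is zero for almost every $w$.
\end{proof}

\section{Proof of Lemma~\ref{lem:check}}
\label{app:check}
\begin{proof}
Let $\cL$ index the columns in which $\bX$ and $\bY$ differ. Any $n-K$ nodes outside $\cL$ pass the test in step (b), so that step returns some set $\cS$. For $j\in\cS$ and $i\in\cS\setminus\cL$,
\[
X_{i,j}=X_{j,i}=Y_{j,i}=Y_{i,j}.
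\]
Hence the kernel vector $X_j-Y_j$ is supported on $\overline{\cS}\cup\cL$, a set of size at most $2K\le m$. It is therefore zero. So the kept columns are correct, as are the entries copied from them. For $j\in\overline{\cS}$, the vector $Y_j^{\overline{\cS}}$ then solves \eqref{eq:stepc}, and by genericity any $K$ of the equations determine it.
\end{proof}

\section{Proof of Lemma~\ref{lem:success}}
\label{app:success}
\begin{proof}
Put $k=50s$ and $\Lambda=s\ln(en/s)$. Since $\Lambda$ increases with $s$ on $[1,n]$, we have $\Lambda\ge\ln(en)$. Let $\mathsf{N}$ be the set of sums of $k$ vectors from $\{\pm e_1,\dots,\pm e_n\}$, with repetition allowed. Counting multisets gives
\[
|\mathsf{N}|\le\binom{2n+k-1}{k}\le\Big(\frac{e(2n+k)}{k}\Big)^{k}\le\Big(\frac{en}{s}\Big)^{2k}=e^{100\Lambda}.
\]
For fixed $v\neq0$, the ratio $Q=\|\bB v\|_2^2/\|v\|_2^2$ is chi-squared with $m$ degrees of freedom, so $\E e^{Q/4}=2^{m/2}$ and $\E e^{-Q}=3^{-m/2}$. By Markov's inequality and $2<e<3$, each of the events $Q>3m$ and $Q<m/4$ has probability at most $e^{-m/4}$. Therefore
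\begin{equation}
\label{eq:good}
\|B_i\|_2^2\le3m\ \text{ for all } i\in\cV,\qquad
\|\bB v\|_2^2\ge\frac m4\|v\|_2^2\ \text{ for all } v\in\mathsf{N},
\end{equation}
except with probability at most $(n+e^{100\Lambda})e^{-101\Lambda}\le2e^{-\Lambda}\le1/n$.

Fix $\bB$ satisfying \eqref{eq:good}, and take $h\in\ker\bB$ with $\|h\|_1=1$. Let the random vector $\xi$ equal $\mathrm{sign}(h_i)e_i$ with probability $|h_i|$, so that $\E\xi=h$. Let $v\in\mathsf{N}$ be the sum of $k$ independent copies of $\xi$. Then $\E v=kh$, while $\bB v$ is a sum of independent vectors with mean $\bB h=0$. Hence
\[
k^2\|h\|_2^2\le\E\|v\|_2^2\le\frac4m\,\E\|\bB v\|_2^2=\frac{4k}{m}\,\E\|\bB\xi\|_2^2\le12k .
\]
Thus $\|h\|_2^2\le12/k<1/(4s)$. By Cauchy--Schwarz and scaling, $\|h^{\cT}\|_1<\|h\|_1/2$ for every nonzero $h\in\ker\bB$ and every set $\cT$ of size at most $s$. If $y$ is supported on $\cT$, it follows that
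\[
\|y+h\|_1\ge\|y\|_1+\|h\|_1-2\|h^{\cT}\|_1>\|y\|_1.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:failure}}
\label{app:failure}
\begin{proof}
Let $\cT$ be the support of $y$ and let $b=\bB y$. We will express $b$ more cheaply using columns outside $\cT$ that are well aligned with it. Multiply $\bB$ on the left by an orthogonal matrix, depending only on $\bB_{\cT}$, so that $b=\|b\|_2e_1$. This preserves the kernel, and the entries of $\bB_{\overline{\cT}}$ remain IID $\mathcal{N}(0,1)$. Set
\[
t=6\sqrt{m/s},\qquad \cJ=\{i\in\overline{\cT}:|B_{1,i}|\ge t\}.
\]
Let $a\in\R^{\cJ}$ be the first row of $\bB_{\cJ}$, let $\bH$ consist of its other $m-1$ rows, and let $x$ be the orthogonal projection of $a$ onto $\ker\bH$. We discard three events, each of probability at most $1/9$.

\begin{enumerate}
\item \emph{The event $\|b\|_2^2>9ms$.} Since $\E\|b\|_2^2=ms$, Markov's inequality applies.

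\item \emph{The event $|\cJ|<18m$.} For $g\sim\mathcal{N}(0,1)$, the inequality $(t+u)^2/2\le t^2+u^2$ gives
\[
\Prob(|g|\ge t)=\sqrt{2/\pi}\int_0^\infty e^{-(t+u)^2/2}\,du\ge\tfrac12e^{-t^2}.
\]
By hypothesis, $n/s\ge e^{3t^2}\ge1+2t^2e^{t^2}$. So the binomial variable $|\cJ|$ has mean $\nu\ge\frac12(n-s)e^{-t^2}\ge st^2=36m$. Chebyshev's inequality gives $\Prob(|\cJ|<\nu/2)\le4/\nu\le1/9$.

\item \emph{The event that $|\cJ|\ge18m$ and $\|a-x\|_2^2>\|a\|_2^2/2$.} Condition on the first row of $\bB_{\overline{\cT}}$, which determines $\cJ$ and $a$. The matrix $\bH$ is still IID Gaussian, so its row space is a uniformly random $(m-1)$-dimensional subspace of $\R^{\cJ}$. The projection of $a$ onto this subspace is $a-x$. Hence $\E\|a-x\|_2^2=\frac{m-1}{|\cJ|}\|a\|_2^2\le\|a\|_2^2/18$, and Markov's inequality applies.
\end{enumerate}

With probability at least $2/3$, none of these events occurs. Then $\|x\|_2^2\ge\|a\|_2^2/2\ge t^2|\cJ|/2>0$. Moreover, $\bH x=0$ and $\langle a,x\rangle=\|x\|_2^2$, so $\bB_{\cJ}x=\|x\|_2^2e_1$. The vector $z=\|b\|_2\,x/\|x\|_2^2$, extended by zero outside $\cJ$, therefore satisfies $\bB z=b$ and
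\[
\|z\|_1\le\frac{\|b\|_2\sqrt{|\cJ|}}{\|x\|_2}\le\frac{3\sqrt{2ms}}{t}=\frac{s}{\sqrt2}<\|y\|_1.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
\textit{Part (i).} If $G\in\mathsf{C}(n,\mu,K)$, all but at most $K$ columns of $\bY$ are $(\mu+1)$-sparse. With probability at least $1-1/n$, step (a) recovers every $(\mu+1)$-sparse vector. For $m=n$, this holds because $\bB$ is invertible. For $m\ge606M$, it is Lemma~\ref{lem:success} with $s=\mu+1\le3\mu/2$. In both cases $m\ge2K$, so Lemma~\ref{lem:check} gives $\poe\le\rho+1/n$.

\medskip
\noindent\textit{Part (ii).} Let $s=2\lfloor\mu/2\rfloor$, so that $2\mu/3\le s\le\mu<n-K$. Form a clique on $K$ nodes. Place the other $n-K$ nodes on a circle, and join each to the $s/2$ nearest nodes on either side. This graph lies in $\mathsf{C}(n,\mu,K)$. Let $\mathcal{G}_n$ be concentrated on it.

If some estimator has $\poe<1$, Lemma~\ref{lem:dim} gives $s\le2m$ and $K-1\le2m$. Hence $\mu\le3m$ and $K\le3m$, so
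\begin{equation}
\label{eq:dim}
\mu+K\le6m.
\end{equation}

Now run the three-stage scheme with $\bY$ equal to the adjacency matrix, and suppose that $m\le\frac{s}{108}\ln(n/s)$. Let $W$ count the nodes $j$ on the circle for which $Y_j$ is an $\ell_1$-minimizer. By Lemma~\ref{lem:failure}, $\E W\le(n-K)/3$. The output contains $n-K$ unaltered columns from step (a), and at least $n-2K$ of them belong to nodes on the circle. By Markov's inequality and $K\le n/4$,
\[
\Prob(\bX=\bY)\le\Prob(W\ge n-2K)\le\frac{n-K}{3(n-2K)}\le\frac12 .
\]
Thus $\poe<1/2$ forces $\mu\ln(n/\mu)\le\frac32s\ln(n/s)<162m$. Adding \eqref{eq:dim} gives $M\le168m$.

\medskip
\noindent\textit{Part (iii).} In step (a), choose instead a solution $X_j$ with the fewest nonzero entries, as in~\cite{DE}. If $Y_j$ is $(\mu+1)$-sparse, the kernel vector $X_j-Y_j$ has at most $\min\{n,2\mu+2\}\le m$ nonzero entries, so it vanishes when $\bB$ is generic. Since $m\ge2K$, Lemma~\ref{lem:check} shows that this estimator is almost surely correct whenever $G\in\mathsf{C}(n,\mu,K)$.
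\end{proof}

\end{document}
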